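# Competitive Sequential Lasso Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential screening solves a lasso problem with a large dictionary by passing through intermediate regularization parameters and discarding features before each solve. Existing feedback rules select these parameters to control the size of each step. We ask how close feedback can come, on every instance, to the total cost of the best sequence chosen in hindsight. Let the cost of a step be any nondecreasing function of the number of features kept, and let $\Gamma$ be the ratio of its largest finite value to its smallest. We show that the optimal competitive ratio is $\Theta(\log\Gamma)$ for deterministic feedback and $\Theta(\log\log\Gamma)$ for randomized feedback. The rules attaining these ratios have no tuning parameter. They apply directly to the DPP and sequential Gap Safe sphere tests, and to the dome test when certificates from the traversed path are retained. In contrast, data-adaptive sequential screening and geometric grids can lose a factor $\Omega(\Gamma/\log\Gamma)$, even when tuned to the instance.

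## 1 Introduction

Sparse coding approximates a signal $y\in\mathbb R^n$ using a few columns, or *features*, of a dictionary $D=[d_1,\dots,d_p]$. The weights are commonly found by solving the lasso problem [10]:

$$\min_{w\in\mathbb R^p}\quad \tfrac12\|y-Dw\|_2^2+\lambda\|w\|_1. \tag{1}$$

When $p$ is large, a safe screening test can first remove features that are certified to have zero weight [2, 13]. Such tests work best when a solution at a nearby value of $\lambda$ is available. A target $\lambda_t$ is therefore approached through a decreasing sequence of way points. Short steps keep few features but require many passes over the dictionary. Long steps save passes but leave large problems for the solver.

Several methods address this tradeoff. El Ghaoui et al. [2] take the longest step whose surviving features fit in memory. Wang, Chen and Ramadge [12] propose data-adaptive sequential screening (DASS), which uses feedback to hold the diameter of the screening region at a cross-validated value $R$. They bound the number of steps, and suggest varying $R$ to regulate the size of the screened dictionary. Ndiaye and Takeuchi [9] give rules that guarantee either linear convergence or a prescribed number of surviving features, and leave the balance between these goals to a hyperparameter. For working set methods, Johnson and Guestrin [4] relate the size of a subproblem to the progress made in one iteration. To our knowledge, no earlier result compares the total cost of a rule with that of the best sequence for the same instance.

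We make this comparison and obtain matching upper and lower bounds. Let $\Gamma$ be the ratio of the largest finite cost of a step to the cost of a pass that keeps no features. The worst-case ratios to the best sequence are as follows.

| Selection of way points | Competitive ratio |
|---|---|
| DASS or a geometric grid, tuned in hindsight | $\Omega(\Gamma/\log\Gamma)$ |
| Best deterministic feedback rule | $\Theta(\log\Gamma)$ |
| Best randomized feedback rule | $\Theta(\log\log\Gamma)$ |

The closest result in online computation concerns Meyerson's parking permit problem [8], recently sharpened in [1]. With $K$ permit types, its deterministic and randomized ratios are $\Theta(K)$ and $\Theta(\log K)$. Our lower bounds adapt Meyerson's two adversaries. The new ingredient is a family of dictionaries whose dual paths encode a request sequence without revealing its future. The upper bounds need a separate argument. Permit durations are known in advance, whereas the reach of a screening step depends on its starting point and is learned only on arrival there.

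We set up the model in §2, give the feedback rules in §3, prove that they are optimal in §4, and conclude in §5. All proofs appear in the supplementary material.

## 2 Background

Write $s=1/\lambda$ and $\|\cdot\|=\|\cdot\|_2$. The dual solution $\theta(s)$ of (1) is the projection of $sy$ onto
$$\mathcal F=\{\theta:\ |d_i^T\theta|\le1,\ i=1,\dots,p\}.$$
A feature $d$ is *active* at $s$ if $|d^T\theta(s)|=1$. Inactive features have zero weight [13].

Let $\lambda_{\max}=\max_i|d_i^Ty|$, and assume $0<\lambda_t<\lambda_{\max}$. Put $s_0=1/\lambda_{\max}$ and $s_t=1/\lambda_t$. Then $\theta(s)=sy$ for $0\le s\le s_0$. For $s\ge s_0$ define

$$n(s)=\frac{sy-\theta(s)}{\|sy-\theta(s)\|},\qquad g(s)=\big\|y-(n(s)^Ty)\,n(s)\big\|,$$

with the convention $n(s_0)=0$. We assume exact computation throughout.

Given $\theta(a)$ and $b>a$, the point $\theta(b)$ lies in the dome
$$\{\theta:\ \|\theta-by\|\le\|\theta(a)-by\|,\ \ n(a)^T(\theta-\theta(a))\le0\}.$$
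Its diameter is $2(b-a)g(a)$ [12, Proposition 1]. DASS starts at $\lambda=0.95\lambda_{\max}$ and then steps from $a$ to

$$b=\min\{s_t,\ a+R/(2g(a))\}. \tag{2}$$

**Tests.** As in look-ahead screening [6], we describe a test by how long it certifies each feature. The *record* of a feature $d$ at $a$ consists of $\|d\|$ and the correlations $d^T\theta(s)$ for $0\le s\le a$. In particular, it determines $d^Ty$. A *test* maps this record and the path $\theta|_{[0,a]}$ to a time $\tau_d(a)\in[a,\infty]$. It must be safe: on every instance, $d$ is inactive on $[a,\tau_d(a))$.

For example, regions $\mathcal R(a,b)$ containing $\theta(a)$ and $\theta(b)$ give

$$\tau_d(a)=\inf\Big\{b>a:\ \max_{\theta\in\mathcal R(a,b)}|d^T\theta|\ge1\Big\}. \tag{3}$$

The dome, DPP and enhanced DPP tests [11], and the sequential Gap Safe sphere test [3], have this form. Their regions have diameter at most $2(b-a)\|y\|$. Hence they satisfy

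$$\tau_d(a)\ge a+\frac{1-|d^T\theta(a)|}{2\|y\|\|d\|}. \tag{4}$$

A step from $a$ to $b>a$ keeps the features with $\tau_d(a)<b$. Let $m(a,b)$ be their number. The discarded constraints are slack on $[a,b)$, so the reduced and full dual paths agree there. By continuity they agree at $b$. Thus the reduced problem gives an exact solution of (1) at $\lambda=1/b$.

**Costs.** A step that keeps $m$ features costs $\varphi(m)$, where $\varphi:\{0,\dots,p\}\to[1,\infty]$ is known and nondecreasing, with $\varphi(0)=1$. This accounts for both screening and solving. Infinite values express a memory limit. Let $\Gamma$ be the largest finite value of $\varphi$. For a given instance and test, define

$$\mathrm{OPT}=\min_{N,\ s_0=b_0<\dots<b_N=s_t}\ \sum_{k=1}^N\varphi\big(m(b_{k-1},b_k)\big), \tag{5}$$

and assume that it is finite.

**Feedback.** The *feedback* at $a$ consists of $\theta|_{[0,a]}$ and the records of all features. A *feedback rule* selects the next way point from this information, $\varphi$, $s_t$ and its earlier choices. DASS and open-loop grids are feedback rules. Some restriction on information is necessary, since a rule with free access to $D$ could compute the minimizer of (5).

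A rule is *$c$-competitive* if its cost is at most $c\cdot\mathrm{OPT}$ on every instance. For a randomized rule we use expected cost, with the instance fixed in advance.

## 3 Competitive Feedback Rules

Call a test *monotone* if every $\tau_d(a)$ is nondecreasing in $a$. We first check that several standard tests have this property.

**Lemma 1.** *Let $\mathcal R(a,b)$ be the ball with center $\theta(a)$ and radius $(b-a)G(a)$, where $G(a)$ is one of*
$$\|y\|,\qquad \|\theta(a)\|/a,\qquad g(a).$$
*Then (3) is a monotone test.*

These are, respectively, the DPP ball [11], the Gap Safe sphere built from an exact previous solution [3], and an improved DPP ball from [11]. The last has the same diameter as the dome.

Any other test can be made monotone by *looking back*:
$$\bar\tau_d(a)=\sup_{s_0\le a'\le a}\tau_d(a').$$
This test is safe, and replacing $\tau$ by $\bar\tau$ cannot increase OPT. So the rules below, run with $\bar\tau$, also compete with the best sequence for $\tau$. Looking back needs no further pass over $D$, because each reduced dictionary determines the dual path over its entire step. It does require extra arithmetic, which (5) does not count.

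Let $K=\lceil\log_2\Gamma\rceil$. For $j=0,\dots,K$, let $M_j$ be the largest $m$ with $\varphi(m)\le2^j$. Define

$$\rho_j(a)=\min\big\{s_t,\ \text{the }(M_j+1)\text{-th smallest of the }\tau_{d_i}(a)\big\},$$

with $\rho_j(a)=s_t$ if $M_j=p$. This is the farthest point reachable from $a$ in one step of cost at most $2^j$. It is nondecreasing in $j$, and for a monotone test it is nondecreasing in $a$.

A *move of level $j$* goes from $a$ to a point of $[a,\rho_j(a)]$. We assign it the *charge* $2^j$, which bounds its cost. Moves of length zero are charged but need not be executed.

The first rule spends comparable amounts at all levels, as does the universal restart strategy of [7]. At move $i$, the *ruler rule* goes from $a$ to $\rho_j(a)$, where $j\le K$ is largest such that $2^j$ divides $i$. Its budgets are $1,2,1,4,1,2,1,8,\dots$, capped at $2^K$.

**Theorem 1.** *For every monotone test and every $\varphi$, the ruler rule is $(K+2)$-competitive.*

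For a pure memory limit, the ruler rule becomes the greedy procedure of [2], and the same argument shows that it is exactly optimal.

**Corollary 1.** *For a monotone test, always taking the longest step that keeps at most $M$ features minimizes the number of steps among all sequences that respect this limit.*

Randomization improves the ratio exponentially. Algorithm 1 produces its moves one at a time. Each recursive call proposes its moves to its caller, which may interrupt it. The thresholds are independent and follow the ski rental distribution of [5]. Put $\Lambda=\ln(K+3)$.

> **Algorithm 1: Phase$(j,a)$**
>
> 1. If $j=0$, move at level $0$ to $\rho_0(a)$ and return.
> 2. Set $z=\rho_j(a)$ and $B=2^{j+1}$. Draw $\xi\in[0,B\Lambda]$ with density $e^{\xi/B}/(B(K+2))$.
> 3. Call Phase$(j-1,\cdot)$ from the current position. Repeat until a call ends at or beyond $z$, then return.
> 4. Before each move proposed in line 3, check whether the current position is below $z$ and the move would raise the total charge of this phase above $\xi$. If so, cancel the move and abandon line 3. Move at level $j$ to $z$. Then make the longest moves of levels $j-1,\dots,0$, in that order, and return.

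The move to $z$ in line 4 is allowed by monotonicity. The remaining moves in that line ensure that an interrupted phase ends at least as far along as it would have ended without interruption.

**Theorem 2.** *For every monotone test and every $\varphi$, repeating Phase$(K,\cdot)$ from $s_0$ until $s_t$ is reached has expected cost at most $44\ln(K+3)\cdot\mathrm{OPT}$.*

## 4 Worst-Case Instances

We now fix any test satisfying (4), monotone or not. All implied constants are absolute.

The following lemma steers the dual path so that certain features, called *probes*, are nearly active close to a prescribed set of times $X$. It also hides the later part of $X$ from the feedback.

**Lemma 2.** *For every integer $T\ge2$ there are a vector $y$, an integer $Q$ and probes $d_\delta$, $\delta\ge1/T$, with the following property. Each finite set $X\subset[3,4)$ containing $3$ has an associated dictionary of $Q$ features. Append any fixed finite list of probes and set $s_t=4$. Then $s_0=1$, and:*

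*(a) $1\le g(s)\le\sqrt3$ on $[1,4]$.*

*(b) If two sets $X$ agree up to and including a common point $x$, their instances give the same feedback at every $a\le x$.*

*(c) For every appended probe and every $a\in[1,4)$,*

$$\tau_{d_\delta}(a)\ge a+\frac{\operatorname{dist}(a,X)+\delta}{60}, \tag{6}$$

$$\min\{\tau_{d_\delta}(a),4\}\le a+\operatorname{dist}(a,X)+10\delta. \tag{7}$$

Without a memory limit, jumping directly to the target is $\Gamma$-competitive. Taking $X$ to be a single point shows that a fixed diameter does little better in the worst case.

**Proposition 1.** *For every sufficiently large integer $J$, there are an instance and an affine cost $\varphi$ with $\Gamma=2^J+1$ for which $\mathrm{OPT}=O(\log\Gamma)$, while DASS costs $\Omega(\Gamma)$ for every $R$. The same holds for every geometric grid starting at $0.95\lambda_{\max}$.*

Taking $X$ to have structure at many scales gives lower bounds for all feedback rules.

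**Theorem 3.** *For every sufficiently large integer $J$, there is a finite family of instances with $\lambda_t/\lambda_{\max}=1/4$ and a common affine cost $\varphi$, with $\Gamma=2^J+1$, such that:*

*(a) every deterministic feedback rule costs $\Omega(\log\Gamma)\cdot\mathrm{OPT}$ on some member;*

*(b) every randomized feedback rule has expected cost $\Omega(\log\log\Gamma)\cdot\mathrm{OPT}$ on some member.*

Thus Theorems 1 and 2 are optimal up to constant factors for every monotone test satisfying (4).

## 5 Conclusion

Feedback can select the way points of sequential screening at a total cost within $O(\log\log\Gamma)$ of the best choice in hindsight, and no smaller order is possible. Without randomization, the optimal factor is $\Theta(\log\Gamma)$. Both rules regulate the number of surviving features, as suggested in [12], and neither requires a diameter to be cross-validated.

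These are worst-case results for exact solves, in a cost model that ignores the quality of warm starts. We have not run experiments. The lower-bound dictionaries are very large and contain repeated, unnormalized features. Our constants also favor the ruler rule for moderate $\Gamma$. It remains open whether the upper bounds hold for the dome test without looking back.

## Supplementary Material

### Proof of Lemma 1

The function $s\mapsto\operatorname{dist}(sy,\mathcal F)$ is convex and vanishes on $[0,s_0]$. For $s>s_0$ its derivative is $n(s)^Ty$. So $n(s)^Ty$ is nonnegative and nondecreasing, and $g(s)^2=\|y\|^2-(n(s)^Ty)^2$ is nonincreasing.

The point $ay+(b-a)(n(a)^Ty)n(a)$ lies on an outward normal ray at $\theta(a)$, so it projects to $\theta(a)$. Its distance from $by$ is $(b-a)g(a)$. Since projection is nonexpansive,
$$\|\theta(b)-\theta(a)\|\le(b-a)g(a).$$
Clearly $g(a)\le\|y\|$. Also $g(a)\le\|\theta(a)\|/a$, because $y-\theta(a)/a$ is a multiple of $n(a)$. Thus all three balls contain $\theta(b)$. It follows that $\|\theta(b)\|\le(b/a)\|\theta(a)\|$, so all three choices of $G$ are nonincreasing.

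For $a\le a'<b$ we now have
$$\|\theta(a')-\theta(a)\|+(b-a')G(a')\le(b-a)G(a).$$
Hence $\mathcal R(a',b)\subseteq\mathcal R(a,b)$, and (3) gives $\tau_d(a')\ge\tau_d(a)$. ∎

### Proof of Theorem 1 and Corollary 1

Fix a minimizer of (5). Give the interval $I_k=[b_{k-1},b_k)$ the level
$$\ell_k=\lceil\log_2\varphi(m(b_{k-1},b_k))\rceil\le K.$$
Then $V=\sum_k2^{\ell_k}\le2\,\mathrm{OPT}$. By monotonicity,

$$a\in I_k,\ \ j\ge\ell_k\quad\Longrightarrow\quad\rho_j(a)\ge b_k. \tag{8}$$

Any $2^{\ell_k}$ consecutive moves of the ruler rule include one of level at least $\ell_k$. So once the rule has reached $b_{k-1}$, it reaches or passes $b_k$ within $2^{\ell_k}$ further moves. It therefore finishes within $V$ moves.

The charge of move $i$ is $1+\sum_{j=1}^K2^{j-1}\mathbf 1[2^j\text{ divides }i]$. Summing over $i\le V$ gives at most $V(1+K/2)\le(K+2)\,\mathrm{OPT}$.

For the corollary, take $\varphi(m)=1$ for $m\le M$ and $\varphi(m)=\infty$ otherwise. Then $K=0$ and $V=\mathrm{OPT}$. ∎

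### Proof of Theorem 2

Put $U_j=2^{j+2}\Lambda$ and $E_j=\rho_0\circ\rho_1\circ\dots\circ\rho_j$. Each $E_j$ is nondecreasing. Write $C$ for the total charge of Phase$(j,a)$ and $b$ for its final position, when it is not interrupted by a caller.

**1) Bounds that hold for every outcome.** We claim that the phase terminates, with

$$1\le C\le U_j,\qquad \rho_j(a)\le b\le E_j(a). \tag{9}$$

This is clear for $j=0$. Assume it for $j-1$. Each recursive call has charge at least $1$, so line 4 permits only finitely many calls.

If the interruption in line 4 occurs, the earlier moves have charge at most $\xi$ and the closing moves have charge less than $B$. So $C\le B\Lambda+B\le U_j$, and $b=E_j(a)$.

Otherwise, all calls before the last end below $z$, so their total charge is at most $\xi$. Then $C\le B\Lambda+U_{j-1}=U_j$. The last call starts at or below $z$, so $z\le b\le E_{j-1}(z)=E_j(a)$. This proves (9).

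**2) Comparison with the optimal sequence.** Take the intervals $I_k$ of the previous proof. Define a measure $W$ by placing mass $U_{\ell_k}$ at both endpoints of each $I_k$. Its total mass is $8\Lambda V\le16\Lambda\,\mathrm{OPT}$. Let $\gamma=1+1/(K+2)$. We claim that if $a$ lies in an interval of level at most $j$, then

$$\mathbb E\,C\le\gamma^j\,\mathbb E\,W\big((a,b]\big). \tag{10}$$

We use induction on $j$, and write $z=\rho_j(a)$.

Suppose first that $(a,z]$ contains an endpoint of an interval of level at least $j$. Then $W((a,b])\ge U_j\ge C$ by (9). By (8), this case applies whenever the interval containing $a$ has level exactly $j$. In particular, it covers $j=0$.

Otherwise, every interval meeting $[a,z]$ has level below $j$. Consider the run of line 3 with this phase's own interruption disabled. This run is independent of $\xi$. Let $C^*$ be its charge and $b^*$ its final position.

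Each of its calls starts in $[a,z]$ and below $s_t$. So the induction hypothesis applies to each call, conditionally on the preceding calls. The calls traverse disjoint half-open intervals. Summing their bounds shows that $\mathbb E\,C^*$ is finite. The run therefore terminates almost surely, and

$$\mathbb E\,C^*\le\gamma^{j-1}\,\mathbb E\,W\big((a,b^*]\big). \tag{11}$$

Its last call starts at or below $z$, so $b^*\le E_j(a)$.

Let $C'\le C^*$ be the charge of those moves of this run that start below $z$. Couple the actual phase to the run by using the same random choices in the recursive calls. The phase is interrupted exactly when $\xi<C'$. In that case $C\le\xi+B$ and $b=E_j(a)\ge b^*$. Otherwise $C=C^*$ and $b=b^*$.

Condition on the uninterrupted run and put $h=\min\{C',B\Lambda\}$. Then

$$
\begin{aligned}
\mathbb E[C-C^*\mid\text{run}]
&\le\int_0^h(\xi+B-C')\,\frac{e^{\xi/B}}{B(K+2)}\,d\xi\\
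&=\frac{(h-C')e^{h/B}+C'}{K+2}\ \le\ \frac{C^*}{K+2}.
\end{aligned}
$$

Thus $\mathbb E\,C\le\gamma\,\mathbb E\,C^*$. Since $b\ge b^*$ in every outcome, (11) gives (10).

**3) Summation.** By (8) and (9), each phase of level $K$ reaches or passes the end of the interval in which it starts. So at most $N$ such phases are needed, and (10) applies to each. The expected total charge is at most
$$16\gamma^K\Lambda\,\mathrm{OPT}\le16e\,\Lambda\,\mathrm{OPT}\le44\,\Lambda\,\mathrm{OPT}.\qquad∎$$

### Proof of Lemma 2

Let $\varepsilon=1/T$ and $t_k=3+k\varepsilon$ for $0\le k\le T$. Use orthonormal vectors $e_u,e_v,e_s,e_h,e_0,\dots,e_{T-1}$, and set
$$y=e_u+e_s+T^{-1/2}\sum_{k<T}e_k,\qquad\text{so that }\|y\|=\sqrt3.$$

**1) A path controlled by a binary word.** For $\omega\in\{0,1\}^T$, define a continuous planar curve $(u(s),v(s))$ as follows. It equals $(s,0)$ on $[0,1]$ and $((s+1)/2,(s-1)/2)$ on $[1,3]$. For $s>1$ write $\mu(s)=v(s)/(s-u(s))$, and put $\mu_k=\mu(t_k)$. On the slot $[t_k,t_{k+1}]$ let
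$$(u',v')=\omega_k\,\frac{(\mu_k^2,\ \mu_k)}{1+\mu_k^2}.$$

Call the slot *moving* if $\omega_k=1$ and *resting* otherwise. We have $\mu=1$ on $(1,3]$ and $v\ge1$ on $[3,4]$. On a moving slot $\mu$ is constant. On a resting slot $(1/\mu)'=1/v\in(0,1]$. Hence $\mu$ is nonincreasing, with values in $[1/2,1]$. It follows that $v'\in[2/5,1/2]$ on moving slots. Also $u\ge2$ and $v\le3/2$ on $[3,4]$.

The intended dual path is
$$\theta_\omega(s)=u(s)e_u+v(s)e_v+s\,e_s+T^{-1/2}\sum_{k<T}\min\{s,t_k\}\,e_k,\qquad 0\le s\le4.$$

**2) Features that realize the path.** Define
$$f_{\omega,k}=\frac{e_u-\mu_ke_v}{u(t_k)-\mu_kv(t_k)}\quad(0\le k\le T),\qquad c_k=\frac{\sqrt T}{t_k}\,e_k\quad(0\le k<T).$$

The function $u-\mu_kv$ is nonnegative. Its derivative is $1$ on $(0,1)$ and $(\mu-\mu_k)v'$ afterwards, so it is maximized at $t_k$. Thus $0\le f_{\omega,k}^T\theta_\omega(s)\le1$. Likewise, $c_k^T\theta_\omega(s)=\min\{s,t_k\}/t_k\in[0,1]$. So the path is feasible for these features.

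To identify it as the projection, we check that $sy-\theta_\omega(s)$ is a nonnegative combination of features whose correlation is $1$. Its $e_s$ component is zero. Its $e_k$ component is zero for $s\le t_k$ and positive afterwards, when $c_k$ is active. Its planar part $(s-u,-v)$ is zero for $s\le1$, and the remaining cases are as follows.

- On $(1,3]$ it is a positive multiple of $f_{\omega,0}$, which is active there.
- On a moving slot $k$ it is a positive multiple of $f_{\omega,k}$, which is active throughout the slot.
- On a resting slot $k$ it is a convex combination of its values at the endpoints. These are positive multiples of $f_{\omega,k}$ and $f_{\omega,k+1}$, both of which are active throughout the slot.

**3) Hiding the word.** The vectors $r_k=e_s-\sqrt T\,e_k$ satisfy $r_k^T\theta_\omega(s)=(s-t_k)_+$. These ramps form a basis of the continuous functions that vanish on $[0,3]$ and are affine on each slot.

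For any word $\eta$, the function $f_{\eta,k}^T(\theta_\eta-\theta_\omega)$ belongs to this space. So there is a unique $\tilde f_{\eta,k}\in f_{\eta,k}+\operatorname{span}\{r_0,\dots,r_{T-1}\}$, depending on $\omega$, with

$$\tilde f_{\eta,k}^T\theta_\omega(s)=f_{\eta,k}^T\theta_\eta(s)\qquad(0\le s\le4). \tag{12}$$

In particular, $\tilde f_{\omega,k}=f_{\omega,k}$.

Choose $H$ larger than the norms of all these vectors, over all $\omega,\eta,k$. Let $D_\omega$ consist of the features $c_k$ together with
$$\tilde f_{\eta,k}\pm\big(H^2-\|\tilde f_{\eta,k}\|^2\big)^{1/2}e_h$$
for all $\eta$ and $k$, listed in a fixed order. It has $Q=T+(T+1)2^{T+1}$ features.

By (12), $\theta_\omega$ is feasible for $D_\omega$. Each $f_{\omega,k}$ is the average of two features of $D_\omega$ that are active whenever it is. So step 2 shows that $\theta_\omega$ is the dual path of $D_\omega$. By (12) and the choice of $H$, *the records of the features of $D_\omega$ do not depend on $\omega$.*

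The path leaves the ray $sy$ at $s=1$, so $s_0=1$. Since $n(s)$ has no $e_s$ component, $1\le g(s)\le\|y\|$. This proves (a).

**4) Tracking $X$.** Let $\sigma(s)=2/5+s/5-v(s)$. On $[1,3]$ it equals $3(3-s)/10$. Its derivative is $1/5$ on resting slots and lies in $[-3/10,-1/5]$ on moving slots. For every word, $\sigma\le3/5$ on $[0,4]$.

Given $X$, choose the word successively by setting $\omega_k=1$ exactly when $\sigma(t_k)>\operatorname{dist}(t_k,X)/5$. Associate $D_\omega$ with $X$. The difference $\sigma-\operatorname{dist}(\cdot,X)/5$ is zero at $3$. Its slope lies in $[-1/2,0]$ on moving slots and in $[0,2/5]$ on resting slots. By induction on the slots,

$$|\sigma(s)-\operatorname{dist}(s,X)/5|\le\varepsilon/2\qquad(3\le s\le4). \tag{13}$$

Define the probes by
$$d_\delta=\frac{e_v-e_s/5}{2/5+\delta},\qquad\text{so that}\qquad d_\delta^T\theta_\omega(s)=\frac{2/5-\sigma(s)}{2/5+\delta}.$$
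Since $-\varepsilon/2\le\sigma\le3/5$ and $\delta\ge\varepsilon$, the probes are never active. Appending them does not change the path.

For $x\in X$ and $t_k\le x$, the distance $\operatorname{dist}(t_k,X)$ depends only on $X\cap[3,x]$. Hence so do the path and the probe records up to time $x$. Together with step 3, this proves (b).

**5) Certified times of the probes.** The distance from $\theta_\omega(a)$ to the nearer of the hyperplanes $d_\delta^T\theta=\pm1$ is
$$\frac5{\sqrt{26}}\min\{\delta+\sigma(a),\ 4/5+\delta-\sigma(a)\}\ \ge\ \frac{5(\delta+\sigma(a))}{3\sqrt{26}}.$$
By (13) and the formula for $\sigma$ on $[1,3]$, we have $5(\delta+\sigma(a))\ge\delta+\operatorname{dist}(a,X)$. Since $2\sqrt3\cdot3\sqrt{26}<60$, inequality (4) gives (6).

For (7), we may assume that its right side is below $4$. Let $t$ be the first $t_k\ge a$. Let $\eta$ agree with $\omega$ on the slots before $t$ and equal $1$ afterwards. Along $\theta_\eta$, the function $\sigma$ decreases at rate at least $1/5$ after $t$. So it first reaches $-\delta$ at a time $s^*>t$ with
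$$s^*\le t+5\sigma(t)+5\delta\le a+\operatorname{dist}(a,X)+\tfrac92\varepsilon+5\delta.$$
For $a\le3$, the second inequality uses $t=3$ and $\sigma(3)=0$. For $a>3$, it uses (13) and $t-a\le\varepsilon$.

Now consider $D_\eta$ with the single probe $d_\delta$ appended. Its dual path is $\theta_\eta$ up to $s^*$, where the probe is active. At $a$, the test receives the same input for this probe as in the original instance. Safety forces $\tau_{d_\delta}(a)\le s^*$, which proves (7). ∎

The next two proofs use the following consequence.

**Lemma 3.** *The interval between two consecutive points of $X\cup\{1,4\}$ can be crossed in $O(\log T)$ steps that keep no probe.*

*Proof.* From $a$, take a step of length $(\operatorname{dist}(a,X)+\varepsilon)/60$, truncated at the end of the interval. By (6), no probe is kept. The quantity $\operatorname{dist}(a,X)+\varepsilon$ stays in $[\varepsilon,3]$. Apart from at most two steps, it is first multiplied repeatedly by $61/60$ and then repeatedly by $59/60$. ∎

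### Proof of Proposition 1

Apply Lemma 2 with $T=2^J$ and $X=\{3\}$. Append $(2^J-1)Q$ copies of $d_\varepsilon$, and let $\varphi(m)=1+m/Q$. Then $\Gamma=2^J+1$. A step that keeps no probe costs at most $2$, so Lemma 3 gives $\mathrm{OPT}=O(J)$.

A sequence that ever keeps the probes costs at least $2^J$. Suppose it never does. By (7), its first way point beyond $3$ is at most $3+10\varepsilon$, and the next step has length at most $20\varepsilon$. For large $J$, that step is neither the first nor the last.

For DASS, (2) and Lemma 2(a) then show that every step after the first has length at most $20\sqrt3\,\varepsilon$. For a geometric grid in $[1,4]$, the corresponding bound is $80\varepsilon$. In both cases there are $\Omega(2^J)$ steps, each of cost at least $1$. ∎

### Proof of Theorem 3

Let $A=1200J$ and $L_j=A^{j-J-1}$. Call the points
$$3+\sum_{j=1}^Ji_jL_j,\qquad i_j\in\{0,\dots,J-1\},$$
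*leaves*. A *node of level $j$*, for $0\le j\le J$, is the set of leaves with given digits $i_{j+1},\dots,i_J$. Its *weight* is $2^j$. The nodes form a $J$-ary tree.

A node of level $j$ has diameter at most $JL_j$. Two leaves in different nodes of level $j$ have a highest differing digit $h>j$. Their distance is therefore at least $L_h-JL_{h-1}\ge L_{j+1}/2$.

The family has one instance for each set $X$ of leaves containing $3$. Apply Lemma 2 with $T=20A^J$. For $j=1,\dots,J$, append $2^{j-1}Q$ copies of the probe with $\delta_j=L_j/20\ge1/T$. Then $p=2^JQ$. Take $\varphi(m)=1+m/Q$, so that $\Gamma=2^J+1$.

**1) A cover gives a sequence.** Suppose $X$ is covered by $r$ disjoint nodes, each meeting $X$ and of level at least $J/2$, with total weight $V$. We claim that

$$\mathrm{OPT}=O(V). \tag{14}$$

Within a node of level $j$, go from the first point of $X$ to the last in one step, if these points differ. For $j<J$, this step has length at most $JL_j=\delta_{j+1}/60$. By (6), it keeps no probe of index above $j$. So for every $j$ its cost is at most $1+2^j$.

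By Lemma 3, each of the $r+1$ remaining intervals costs $O(J\log J)=O(2^{J/2})$. Since $V\ge r2^{J/2}$, this proves (14).

**2) A rule gives an online cover.** Fix a deterministic rule. We may assume that it terminates, since otherwise its cost is infinite.

Consider a step from $a$ to $b$ such that $[a,b)$ meets $X$, and let $x$ be the first point of $X$ in this interval. Let $j\in\{1,\dots,J\}$ be largest with $b>x+L_j/2$, and put $j=0$ if there is no such index. We say that the rule *buys*, at $x$, the node of level $j$ containing $x$. Purchases have three properties.

- *The step costs at least the weight bought.* For $1\le i\le j$, (7) gives $\tau_{d_{\delta_i}}(a)\le x+L_i/2<b$. So at least $(2^j-1)Q$ features are kept.
- *The node covers $X\cap[a,b)$.* This is clear for $j=J$. Otherwise, all these points are at distance less than $L_{j+1}/2$ from $x$.
- *What is bought at $x$, if anything, depends only on $X\cap[3,x]$.* By Lemma 2(b), this set determines every step that starts at or before $x$.

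Let $S$ be the total weight bought. The rule costs at least $S$. The two adversaries below follow those of [8].

**3) Deterministic rules.** Build $X$ from left to right, starting at $3$. At each stage, add the leftmost leaf not covered by the purchases made at earlier points. Stop when all leaves are covered. The third property ensures that these purchases are the ones made on the final instance.

Let $n_j$ be the number of purchases of level $j$, and let $N_k$ be the number of nodes of level $k\ge1$ that meet $X$. At most $\sum_{j\ge k}n_j$ of these nodes contain a point at which a purchase of level at least $k$ was made.

Consider any other such node. It was not covered when $X$ first entered it, and it was fully covered before $X$ left it or the construction stopped. So its $J^k$ leaves were covered by purchases of level below $k$ made inside it. These have weight at least $(2/J)^{k-1}$ per leaf, and hence at least $J2^{k-1}$ in total. Therefore
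$$2^kN_k\le2^k\sum_{j\ge k}n_j+\frac{2S}{J}.$$

Summing over $\lceil J/2\rceil\le k\le J$ gives at most $4S$. So some $k$ in this range has $2^kN_k\le8S/J$. By (14), $\mathrm{OPT}=O(S/J)$. This proves (a).

**4) Randomized rules.** Let $t=\lfloor\log_2J\rfloor$ and $q=2^{1-t}$. Let $Z$ take the value $i$ with probability $2^{-i}$ for $1\le i<t$, and the value $t+1$ with probability $q$. This is a geometric variable whose tail has been replaced by its conditional mean. Hence
$$\mathbb E\,Z=2,\qquad \mathbb E[Z-i\mid Z\ge i]\le1\quad(1\le i\le t+1).$$

Select the root. At each selected node of positive level, draw an independent copy of $Z$ and select its first $Z$ children. Let $X$ be the set of selected leaves. A selected node of level $j$ contains $2^j$ points of $X$ in expectation. In particular, $\mathbb E|X|=2^J$.

Condition on a leaf $x$ belonging to $X$, and on $X\cap[3,x]$. Each ancestor of $x$ has, in expectation, at most one further selected child to the right. The subtrees of those children are independent of the conditioning. So the expected number of points of $X$ at or after $x$ in its node of level $j$ is at most
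$$1+\sum_{i=1}^j2^{i-1}=2^j.$$
Every point of $X$ is covered by a purchase made at or before it. Summing over purchases, and using the third property, gives

$$\mathbb E\,S\ge\mathbb E|X|=2^J \tag{15}$$

for every deterministic rule. Averaging over its random choices gives (15) for a randomized rule.

Now form a cover in hindsight. Starting at the root, take a selected node if its level is $\lceil J/2\rceil$ or its value of $Z$ is $t+1$. Otherwise, recurse into its selected children. Let $2^j\alpha_j$ be the expected weight obtained from a selected node of level $j$. Then $\alpha_{\lceil J/2\rceil}=1$. Since $\mathbb E[Z\,\mathbf 1[Z<t]]=2-q(t+1)$,
$$\alpha_j=q+(1-\beta)\alpha_{j-1},\qquad \beta=\frac{q(t+1)}2\ge\frac{t+1}{J}.$$
It follows that
$$\alpha_J\le\frac q\beta+e^{-\beta\lfloor J/2\rfloor}\le\frac2{t+1}+e^{-(t+1)/3}\le\frac4{t+1}.$$

By (14), $\mathbb E\,\mathrm{OPT}=O(2^J/\log J)$. Comparing with (15), there is an $X$ on which the rule has expected cost $\Omega(\log J)\cdot\mathrm{OPT}$. This proves (b). ∎
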